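# Sampling Inference for Maximin Effects: A Short Proof of Coverage and Parametric Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximin effect summarizes the associations shared by several heterogeneous studies. Guo (2024) constructed a high-dimensional confidence interval for it by sampling aggregation weights. He proved that some sampled weight nearly recovers the true one, and that the interval has valid coverage and parametric length. We give a short, self-contained proof of these results, for the same procedure and under slightly weaker conditions. The proof does not need consistency of the estimated covariance matrix, which is the longest step of the original argument. Its only non-elementary inputs are the inequalities of Bernstein and Berry–Esseen.

## 1 Introduction

### 1.1 Problem formulation

When one regression is studied in several populations, the fitted models usually disagree, and it is useful to report the part they have in common. The maximin effect of Meinshausen and Bühlmann (2015) serves this purpose. We work in the setting of Guo (2024). There are $L$ independent source samples, and the $l$-th consists of $n_l$ i.i.d. observations from

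$$Y_i^{(l)}=(X_i^{(l)})^\top b^{(l)}+\epsilon_i^{(l)},\qquad E(\epsilon_i^{(l)}\mid X_i^{(l)})=0,\qquad b^{(l)}\in\mathbb R^p. \tag{1}$$

A target population supplies an independent i.i.d. sample of covariates $X_1^{\mathbb Q},\dots,X_N^{\mathbb Q}$, without outcomes.

The maximin effect is a convex combination $\beta^*=\sum_l\gamma_l^*b^{(l)}$, whose weight $\gamma^*$ minimizes a quadratic form $\gamma^\top\Gamma\gamma$ over the simplex. The goal is a confidence interval (CI) for $w^\top\beta^*$, where $w\neq0$ is given. An estimated weight need not be asymptotically normal. Guo therefore draws many matrices around an estimate of $\Gamma$, keeps those that fall in a box, and takes the union of the resulting Wald intervals. His Theorem 1 bounds the error of the best sampled weight, and his Theorem 2 gives the coverage and length of the union. We reprove both.

### 1.2 Our results and contribution

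The original proof compares an estimated covariance matrix $\widehat V$ with an oracle matrix $V$ in spectral norm. This requires truncation and concentration for products of four linear forms, and the replacement of estimated by true coefficients inside those products (Guo, 2024, Lemma 5 and Section F.2). The comparison is used to standardize the estimate of $\Gamma$ and to bound the sampling density. The resulting sampling rate is then carried through the centers and standard errors of the intervals. Three observations remove these steps.

1. **The estimated coefficients can stay in the leading term.** Given the source data, the target sample then contributes an i.i.d. average, and the relevant part of $\widehat V$ is the sample variance of its own summands. Chebyshev's inequality controls it.
2. **The sampling law is well conditioned by construction.** In its natural scale, its density on the box exceeds a fixed constant for every data set. The volume of one cube then gives Theorem 1. No comparison density, gradient bound or margin at the edge of the box is needed.
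3. **Coverage needs no sampling rate.** The Wald intervals are open. If the interval with the true weight covers, so does every interval with a nearby weight.

To summarize, the contribution has two parts.

1. We prove both theorems in full, including the Lasso and projection bounds that the original quotes from the literature.
2. We weaken two conditions. The requirement $N\gg n^{3/4}[\log\max\{N,p\}]^2$ becomes $N\gg n^{2/3}$. For the length, $\lambda_{\min}(\Gamma)\gtrsim\sqrt{\log p/\min\{n,N\}}$ becomes $\lambda_{\min}(\Gamma)\gg n^{-1/2}$.

### 1.3 Related works

The procedure and the two theorems are due to Guo (2024), and we know of no other proof of them. Rothenhäusler et al. (2016) treated low-dimensional maximin effects through asymptotic normality. Guo et al. (2025) and Zheng et al. (2025) developed related perturbation methods for other problems. The latter already remark that the perturbation law only has to be diffuse enough, and need not match the law of the error.

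Taking a union over a confidence set for a nuisance parameter, and adding the two error probabilities, is the principle of Berger and Boos (1994). Our coverage proof treats Guo's interval as a Monte Carlo version of it. Conditioning on fitted nuisance parameters is standard with sample splitting (Chernozhukov et al., 2018). For quadratic functionals with unlabelled data, see Cai and Guo (2020) and Zhang and Bradic (2022). Enlarging a variance by a term of order $1/n$ to handle degeneracy appears in Guo et al. (2021).

Several auxiliary arguments are known, and are included to make the proof complete. Proposition 1 follows Meinshausen and Bühlmann (2015). Lemma 1(a) follows Bickel et al. (2009) and van de Geer and Bühlmann (2009). Lemma 1(b) follows Javanmard and Montanari (2014) and Cai et al. (2021). Lemma 3 condenses Guo's Lemmas 6 and 7, and bounds of this type go back to Daniel (1973).

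**Notations.** Put $n=\min_ln_l$, $s=\max\{1,\max_l\|b^{(l)}\|_0\}$ and $d=L(L+1)/2$. Limits are taken as $n,p\to\infty$, and the model and $w$ may vary along the sequence. "W.h.p." means with probability tending to one. The positive constants $c,C$ may change between occurrences and do not depend on $n,p,N,w$ or the number of draws.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. A symmetric $L\times L$ matrix $G$ is identified with its lower triangle in $\mathbb R^d$, and $G_+$ is $G$ with its negative eigenvalues replaced by zero. For a standard normal $Z$, put $\Psi(t)=P(|Z|\ge t)$ and define $z_a$ by $P(Z>z_a)=a$. A variable $U$ is sub-Gaussian if $E\exp(U^2/C^2)\le2$. A vector is sub-Gaussian if this holds for its inner product with every unit vector.

## 2 Maximin Effects: Distributional Robustness and Identification

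Let $\Sigma^{\mathbb Q}=EX_1^{\mathbb Q}(X_1^{\mathbb Q})^\top$, and let $\mathbb B$ be the convex hull of $b^{(1)},\dots,b^{(L)}$. Suppose $X$ has the target law and $Y\mid X$ follows a mixture of the source conditional laws. Then $E(Y\mid X)=X^\top b$ for some $b\in\mathbb B$. The smallest value of the explained variance $E[Y^2-(Y-X^\top\beta)^2]$ over all mixtures is therefore

$$R(\beta)=\min_{b\in\mathbb B}\,\big[2b^\top\Sigma^{\mathbb Q}\beta-\beta^\top\Sigma^{\mathbb Q}\beta\big].$$

The maximin effect $\beta^*$ is the maximizer of $R$.

Let $\Delta^L$ be the probability simplex in $\mathbb R^L$. For symmetric $G$, let $\gamma(G)$ be a measurably chosen minimizer of $\gamma^\top G_+\gamma$ over $\Delta^L$. Define

$$\Gamma_{lk}=(b^{(l)})^\top\Sigma^{\mathbb Q}b^{(k)},\qquad\gamma^*=\gamma(\Gamma),\qquad\lambda=\lambda_{\min}(\Gamma),\qquad\theta_l=w^\top b^{(l)}.$$

**Proposition 1.** *If $\Sigma^{\mathbb Q}$ is positive definite, then $\beta^*=\sum_l\gamma_l^*b^{(l)}$. In particular, $w^\top\beta^*=(\gamma^*)^\top\theta$.*

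## 3 Sampling Inference Methods for Maximin Effects

This section restates Algorithm 1 of Guo (2024). We write each bias correction as a weighted sum of residuals, which changes only the notation.

### 3.1 Point estimation of $\theta$ and $\Gamma$

Let $S$ be a set of observations from source $l$, with design $X$, responses $Y$ and Gram matrix $\widehat\Sigma=X^\top X/|S|$. The *Lasso on $S$* minimizes

$$\frac{\|Y-Xb\|^2}{2|S|}+\zeta\sum_{j=1}^p\widehat\Sigma_{jj}^{1/2}|b_j|,\qquad\zeta=\sigma_l\sqrt{\frac{(2+c_0)\log p}{|S|}}, \tag{2}$$

where $\sigma_l^2$ is the error variance and $c_0>0$ is any constant.

The *residual weights on $S$ for a loading $\omega$* are $a=X\widehat u/|S|$. Here $\widehat u$ minimizes $u^\top\widehat\Sigma u$ subject to

$$\|\widehat\Sigma u-\omega\|_\infty\le\mu\|\omega\|,\qquad|\omega^\top(\widehat\Sigma u-\omega)|\le\mu\|\omega\|^2,\qquad\|Xu\|_\infty\le c_2\sqrt{\log n_l}\,\|\omega\|, \tag{3}$$

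with $\mu=c_1\sqrt{\log p/|S|}$. As usual for such programs, $c_1$ and $c_2$ are sufficiently large constants. We set $a=0$ if (3) is infeasible. Note that $X^\top a=\widehat\Sigma\widehat u$.

**The estimator of $\theta$.** On the whole of source $l$, let $\widehat b^{(l)}$ be the Lasso and $a_l$ the residual weights for $w$. Put

$$\widehat\theta_l=w^\top\widehat b^{(l)}+a_l^\top\big(Y^{(l)}-X^{(l)}\widehat b^{(l)}\big),\qquad\widehat\sigma_l^2=\|Y^{(l)}-X^{(l)}\widehat b^{(l)}\|^2/n_l.$$

**The estimator of $\Gamma$.** Split source $l$ into halves $A_l,B_l$ and the target sample into halves $A,B$, with $|A_l|=\lfloor n_l/2\rfloor$ and $|A|=\lfloor N/2\rfloor$. The splits are independent of the data, and we regard them as fixed. Let $\widetilde b^{(l)}$ be the Lasso on $A_l$, and put

$$\widetilde\Sigma^{\mathbb Q}=\frac1{|A|}\sum_{i\in A}X_i^{\mathbb Q}(X_i^{\mathbb Q})^\top,\qquad\omega_k=\widetilde\Sigma^{\mathbb Q}\widetilde b^{(k)},\qquad W_{lk,i}=(\widetilde b^{(l)})^\top X_i^{\mathbb Q}(X_i^{\mathbb Q})^\top\widetilde b^{(k)}.$$

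Let $a_{lk}$ be the residual weights on $B_l$ for $\omega_k$. The estimator is

$$\widehat\Gamma_{lk}=\frac1{|B|}\sum_{i\in B}W_{lk,i}+a_{lk}^\top\big(Y^{(l)}_{B_l}-X^{(l)}_{B_l}\widetilde b^{(l)}\big)+a_{kl}^\top\big(Y^{(k)}_{B_k}-X^{(k)}_{B_k}\widetilde b^{(k)}\big). \tag{4}$$

Let $g^{(j)}_{lk}$ be the total weight vector that (4) places on the residuals of source $j$. For $l\ne k$, this means $g^{(l)}_{lk}=a_{lk}$ and $g^{(k)}_{lk}=a_{kl}$. For $l=k$, it means $g^{(l)}_{ll}=2a_{ll}$. All other $g^{(j)}_{lk}$ vanish. The estimated $d\times d$ covariance matrix is

$$\widehat V_{lk,l'k'}=\sum_{j=1}^L\widehat\sigma_j^2\,(g^{(j)}_{lk})^\top g^{(j)}_{l'k'}+\frac1{|B|}\widehat{\mathrm{Cov}}(W_{lk},W_{l'k'}), \tag{5}$$

where $\widehat{\mathrm{Cov}}$ is the empirical covariance over all $N$ target observations, with divisor $N$. As a sum of Gram matrices, $\widehat V$ is positive semidefinite.

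### 3.2 Inference for $w^\top\beta^*$: sampling and aggregation

Fix $\alpha\in(0,1/2)$, $\alpha_0\in(0,0.01]$ and $\tau_0>0$. Put

$$d_0=\max\{\tau_0n\|\widehat V\|_\infty,1\},\qquad\eta^2=d_0/n,\qquad\widehat\rho_{lk}^{\,2}=\widehat V_{lk,lk}+\eta^2,\qquad\bar z=z_{\alpha_0/(2d)}.$$

**Step 1: Sampling.** Given the data, draw $\widehat\Gamma^{[1]},\dots,\widehat\Gamma^{[M]}$ independently from $\mathcal N(\widehat\Gamma,\widehat V+\eta^2I)$. Put $\widehat\gamma^{[m]}=\gamma(\widehat\Gamma^{[m]})$. Retain the indices $\mathbb M=\{m:\widehat\Gamma^{[m]}\in\mathcal B\}$, where $\mathcal B$ is the box

$$\mathcal B=\big\{G:\ |G_{lk}-\widehat\Gamma_{lk}|\le1.1\,\bar z\,\widehat\rho_{lk}\ \text{ for all }k\le l\big\}.$$

**Step 2: Aggregation.** For $\gamma\in\Delta^L$, put

$$\widehat{\mathrm{se}}(\gamma)^2=\sum_l\gamma_l^2\widehat\sigma_l^2\|a_l\|^2,\qquad\mathrm{Int}(\gamma)=\big\{x:\ |x-\gamma^\top\widehat\theta|<z_{\alpha/2}\,\widehat{\mathrm{se}}(\gamma)\big\}.$$

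The output is $\mathrm{CI}=\bigcup_{m\in\mathbb M}\mathrm{Int}(\widehat\gamma^{[m]})$. We write $\mathrm{Leng}(\mathrm{CI})$ for its diameter, which also bounds its Lebesgue measure.

## 4 Theoretical Justification

We use the following assumptions.

**(A1)** The covariates $X_i^{(l)},X_i^{\mathbb Q}$ and the errors $\epsilon_i^{(l)}$ are sub-Gaussian. The eigenvalues of $\Sigma^{(l)}=EX_i^{(l)}(X_i^{(l)})^\top$ and of $\Sigma^{\mathbb Q}$ lie in $[c,C]$. For positive constants $\sigma_l$ and $\kappa$,
$$E\big([\epsilon_i^{(l)}]^2\mid X_i^{(l)}\big)=\sigma_l^2,\qquad E\big(|\epsilon_i^{(l)}|^{2+\kappa}\mid X_i^{(l)}\big)\le C.$$

**(A2)** $L$ is fixed, $\max_l\|b^{(l)}\|\le C$, $\max_ln_l\le Cn$, $n\gg(s\log p)^2$ and $N\gg n^{2/3}$.

These are Guo's assumptions, with a weaker condition on $N$. By Jensen's inequality we may take $\kappa\le1$. The distributional input to both theorems is the following pair of tail bounds.

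**Proposition 2.** *Assume (1), (A1) and (A2), and fix $t>0$.*

*(a) For any nonrandom sequence $\gamma\in\Delta^L$,*
$$\limsup P\big(|\gamma^\top(\widehat\theta-\theta)|\ge t\,\widehat{\mathrm{se}}(\gamma)\big)\le\Psi(t).$$

*(b) For any $k\le l$,*
$$\limsup P\big(|\widehat\Gamma_{lk}-\Gamma_{lk}|\ge t\,\widehat\rho_{lk}\big)\le\Psi(t).$$

Take $t=z_{\alpha/2}$ in (a). Take $t=\bar z$ in (b), and sum over the $d$ entries. This gives

$$\liminf P\big(w^\top\beta^*\in\mathrm{Int}(\gamma^*)\big)\ge1-\alpha,\qquad\liminf P(\Gamma\in\mathcal B)\ge1-\alpha_0. \tag{6}$$

We state the sampling theorem with its original constant. Let $V$ be the matrix (5) with $\sigma_j$ in place of $\widehat\sigma_j$, and with the population covariance of the products $(b^{(l)})^\top X^{\mathbb Q}_1(X^{\mathbb Q}_1)^\top b^{(k)}$ in place of $\widehat{\mathrm{Cov}}$. Let $\mathrm{Vol}_d$ be the volume of the unit ball of $\mathbb R^d$. Define

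$$C^*=\frac{\mathrm{Vol}_d}{\sqrt{2\pi\det(nV+\frac43d_0I)}}\exp\left(-\frac{2d\bar z^2}3\cdot\frac{n\lambda_{\max}(V)+\frac43d_0}{n\lambda_{\min}(V)+\frac23d_0}\right),\qquad\mathrm{err}_n(M)=\left[\frac{4\log n}{C^*M}\right]^{1/d}.$$

**Theorem 1.** *Assume (1), (A1), (A2) and $\lambda>0$. Then*

$$\liminf_{n,p\to\infty}\ \liminf_{M\to\infty}\ P\left(\min_{m\in\mathbb M}\|\widehat\gamma^{[m]}-\gamma^*\|\le\frac{\sqrt2\,\mathrm{err}_n(M)}{\lambda\sqrt n}\right)\ge1-\alpha_0.$$

A minimum over the empty set is $+\infty$, and $\lambda$ may tend to zero at any rate. The proof uses nothing about $V$ except that it is positive semidefinite.

**Theorem 2.** *Under the conditions of Theorem 1,*

$$\liminf_{n,p\to\infty}\ \liminf_{M\to\infty}\ P(w^\top\beta^*\in\mathrm{CI})\ge1-\alpha-\alpha_0. \tag{7}$$

*If also $N\gtrsim\max\{n,p\}$ and $\sqrt n\,\lambda\to\infty$, there is a constant $C$ such that*

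$$\lim_{n,p\to\infty}\ \inf_{M\ge1}\ P\left(\mathrm{Leng}(\mathrm{CI})\le C\max\Big\{1,\frac{\bar z}{\lambda}\Big\}\frac{\|w\|}{\sqrt n}\right)=1. \tag{8}$$

Guo's condition $\lambda\gtrsim\sqrt{\log p/\min\{n,N\}}$ implies $\sqrt n\,\lambda\to\infty$, because $p\to\infty$. The two statements therefore contain his Theorems 1 and 2.

**Remark 1 (Ridge-type maximin effect).** For $\delta\ge0$, replace $\gamma(G)$ by $\gamma(G+\delta I)$ throughout, $\lambda$ by $\lambda+\delta$, and $\beta^*$ by $\sum_l\gamma_l(\Gamma+\delta I)b^{(l)}$. The proofs are unchanged, since Proposition 2(a) allows any nonrandom weight and adding $\delta I$ preserves differences of matrices. This gives the ridge versions, Theorems 3 and 4 of Guo's supplement.

## 5 Conclusion and Discussions

The sampling interval covers because the box contains $\Gamma$, the interval with the true weight contains $w^\top\beta^*$, and the draws fill the box. The variance inflation $\eta^2$ does two jobs. Its lower bound $1/n$ absorbs the errors arising from the target sample, and its lower bound $\tau_0\|\widehat V\|_\infty$ keeps the sampling law well conditioned. Like the original theorems, our results concern fixed $L$ and the sample-split estimator of $\Gamma$. We do not treat growing $L$ or the unsplit estimator.

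---

# Supplement

Section A proves the propositions, and Sections B and C prove the theorems. Section D proves the standard regression bounds of Lemma 1. We quote two classical inequalities for independent centered variables $\xi_1,\dots,\xi_J$.

**Bernstein** (Boucheron et al., 2013, Theorem 2.10). Suppose $E\xi_i^2\le v$ and $E|\xi_i|^k\le k!\,vK^{k-2}/2$ for all $i$ and all integers $k\ge3$. Then, for $x>0$,
$$P\Big(\Big|\frac1J\sum_i\xi_i\Big|>\sqrt{\frac{2vx}J}+\frac{Kx}J\Big)\le2e^{-x}.$$
A centered product of two sub-Gaussian variables has $E|\xi|^k\le k!\,C^k$. For such products we may take $K\le C$, provided $v$ is at least the variance and is bounded away from zero.

**Berry–Esseen** (Petrov, 1975, Chapter V). If $v=\sum_iE\xi_i^2>0$ and $0<\kappa\le1$, then
$$\sup_t\Big|P\Big(\sum_i\xi_i\le t\sqrt v\Big)-P(Z\le t)\Big|\le Cv^{-1-\kappa/2}\sum_iE|\xi_i|^{2+\kappa}.$$

## A Proofs of Propositions 1 and 2

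### A.1 Proof of Proposition 1

Write $\Sigma=\Sigma^{\mathbb Q}$. The point $\bar b=\sum_l\gamma_l^*b^{(l)}$ minimizes $b^\top\Sigma b$ over $\mathbb B$. The first-order condition gives $b^\top\Sigma\bar b\ge\bar b^\top\Sigma\bar b$ on $\mathbb B$, so $R(\bar b)\ge\bar b^\top\Sigma\bar b$. Taking $b=\bar b$ in the definition of $R$ gives $R(\beta)\le\bar b^\top\Sigma\bar b-(\beta-\bar b)^\top\Sigma(\beta-\bar b)$. Hence $\bar b$ is the unique maximizer. ∎

### A.2 High probability bounds

**Lemma 1.** *Assume (1), (A1) and (A2). Let $S$ be $A_l$, $B_l$ or the whole of source $l$, with design $X$.*

*(a) W.h.p., the error $h$ of the Lasso on $S$ satisfies $\|h\|_1\le Cs\sqrt{\log p/n}$ and $\|h\|^2\le Cs\log p/n$. Also $\widehat\sigma_l/\sigma_l\to1$ in probability.*

*(b) If $\omega$ is independent of $X$, then w.h.p. the residual weights $a$ on $S$ for $\omega$ satisfy*
$$c\|\omega\|\le\sqrt n\,\|a\|\le C\|\omega\|,\qquad\|X^\top a-\omega\|_\infty\le C\sqrt{\log p}\,\|a\|,\qquad\|a\|_\infty\le C\sqrt{\frac{\log n}n}\,\|a\|.$$

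Part (b) applies to $a_l$. It also applies to $a_{lk}$, because $\omega_k$ depends only on the halves $A_k$ and $A$. Since $s\log p\ll\sqrt n$, the lemma shows that, for any of the Lasso errors $h$, w.h.p.

$$|h^\top(\omega-X^\top a)|\le o(1)\|a\|,\qquad\sum_i|a_i|^{2+\kappa}\le\|a\|_\infty^\kappa\|a\|^2\le o(1)\|a\|^{2+\kappa}. \tag{9}$$

The next lemma needs only an upper bound on the variance, so it also covers degenerate sums.

**Lemma 2.** *Given a $\sigma$-field $\mathcal F$, let the $\xi_i$ be independent and centered. Let $\rho$ be $\mathcal F$-measurable and positive w.h.p. Suppose that*
$$\sum_iE(\xi_i^2\mid\mathcal F)\le\rho^2,\qquad\sum_iE(|\xi_i|^{2+\kappa}\mid\mathcal F)=o_P(\rho^{2+\kappa}).$$
*If $T=\sum_i\xi_i+o_P(\rho)$ and $\widehat\rho\ge(1-o_P(1))\rho$, then $\limsup P(|T|\ge t\widehat\rho)\le\Psi(t)$ for every $t>0$.*

*Proof.* Fix $u\in(0,t)$. Write the two sums as $v\rho^2$ and $\Lambda\rho^{2+\kappa}$, so that $v\le1$ and $\Lambda=o_P(1)$. Put $\Pi=P(|\sum_i\xi_i|>u\rho\mid\mathcal F)$.

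If $v\le u^2\Psi(u)$, Chebyshev's inequality gives $\Pi\le\Psi(u)$. Otherwise, Berry–Esseen gives
$$\Pi\le\Psi(u/\sqrt v)+C_u\Lambda\le\Psi(u)+C_u\Lambda.$$
Since $\Pi\le1$, it follows that $\limsup E\Pi\le\Psi(u)$. Outside an event of vanishing probability, $|T|\ge t\widehat\rho$ implies $|\sum_i\xi_i|>u\rho$. Let $u\uparrow t$. ∎

### A.3 Proof of Proposition 2

**Part (a).** Let $\mathcal F$ be generated by the source designs, and put $\rho^2=\sum_l\gamma_l^2\sigma_l^2\|a_l\|^2$. By Lemma 1, $\rho>0$ w.h.p. and $\widehat{\mathrm{se}}(\gamma)/\rho\to1$ in probability. We have
$$\gamma^\top(\widehat\theta-\theta)=\sum_l\gamma_la_l^\top\epsilon^{(l)}+\sum_l\gamma_l(\widehat b^{(l)}-b^{(l)})^\top\big(w-(X^{(l)})^\top a_l\big).$$
Given $\mathcal F$, the terms $\gamma_la_{l,i}\epsilon_i^{(l)}$ are independent and centered, with total variance $\rho^2$. Because $\gamma_l\|a_l\|\le C\rho$, the first bound in (9) makes the second sum $o_P(\rho)$. The second bound in (9), with (A1), gives the moment condition. Lemma 2 applies.

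**Part (b).** Fix $k\le l$. Write $W_i=W_{lk,i}$, $g^{(j)}=g^{(j)}_{lk}$ and $h_j=\widetilde b^{(j)}-b^{(j)}$. Substituting (1) into (4) gives the identity

$$\widehat\Gamma_{lk}-\Gamma_{lk}=\sum_j(g^{(j)})^\top\epsilon^{(j)}_{B_j}+\frac1{|B|}\sum_{i\in B}\big[W_i-(\widetilde b^{(l)})^\top\Sigma^{\mathbb Q}\widetilde b^{(k)}\big]+r_{lk}+r_{kl}-h_l^\top\Sigma^{\mathbb Q}h_k, \tag{10}$$

where
$$r_{lk}=h_l^\top\big(\omega_k-(X^{(l)}_{B_l})^\top a_{lk}\big)+h_l^\top(\Sigma^{\mathbb Q}-\widetilde\Sigma^{\mathbb Q})\widetilde b^{(k)}.$$

Let $\mathcal F$ be generated by the source designs, the responses in $A_1,\dots,A_L$ and the target covariates in $A$. Given $\mathcal F$, the two sums in (10) consist of independent centered terms $\xi_i$, one for each observation in $B_1,\dots,B_L,B$. Let $\nu$ be the variance of $W_1$ given the source data, and set
$$\rho^2=\sum_j\sigma_j^2\|g^{(j)}\|^2+\frac\nu{|B|}+\frac1n.$$
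This is the conditional variance of $\sum_i\xi_i$ plus $1/n$. It satisfies
$$\rho\ge n^{-1/2},\qquad\|a_{lk}\|+\|a_{kl}\|\le C\rho. \tag{11}$$

By Lemma 1(a), $\|h_j\|=o_P(n^{-1/4})$, so $\max_j\|\widetilde b^{(j)}\|\le C$ w.h.p. On this event, given the source data, $W_1,\dots,W_N$ are i.i.d. with fourth moment at most $C$. We now check the remaining conditions of Lemma 2.

*Remainder.* The first term of $r_{lk}$ is $o_P(\rho)$ by (9) and (11). Given the source data, its second term is centered with variance at most $C\|h_l\|^2/N$. That term is thus $o_P(n^{-1/4}N^{-1/2})=o_P(n^{-1/2})$. The same bounds hold for $r_{kl}$. Finally, $|h_l^\top\Sigma^{\mathbb Q}h_k|\le C\|h_l\|\|h_k\|=o_P(n^{-1/2})$. By (11), the whole remainder is $o_P(\rho)$.

*Moments.* The source terms contribute $o_P(\rho^{2+\kappa})$, by (A1), (9) and (11). For the target terms, the conditional fourth moments sum to at most $CN^{-3}=o(n^{-2})=o(\rho^4)$. Hölder's inequality then gives
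$$\sum_{i\in B}E(|\xi_i|^{2+\kappa}\mid\mathcal F)\le(\rho^2)^{1-\kappa/2}(CN^{-3})^{\kappa/2}=o(\rho^{2+\kappa}).$$

*Standard error.* Let $\widehat\nu$ be the sample variance of $W_1,\dots,W_N$. Chebyshev's inequality for the first two sample moments, given the source data, yields $\widehat\nu-\nu=O_P(N^{-1/2})$. Hence $(\widehat\nu-\nu)/|B|=O_P(N^{-3/2})=o_P(1/n)$. Since $d_0\ge1$ and $\widehat\sigma_j/\sigma_j\to1$ in probability,
$$\widehat\rho_{lk}^{\,2}\ge\sum_j\widehat\sigma_j^2\|g^{(j)}\|^2+\frac{\widehat\nu}{|B|}+\frac1n=(1+o_P(1))\rho^2.$$

Lemma 2 applies. ∎

## B Proof of Theorem 1

The next two lemmas involve no asymptotics.

**Lemma 3.** *If $G$ is symmetric and $H$ is positive definite, then $\|\gamma(G)-\gamma(H)\|\le\|G-H\|_F/\lambda_{\min}(H)$.*

*Proof.* Put $y=\gamma(G)-\gamma(H)$. The first-order conditions give $y^\top G_+\gamma(G)\le0\le y^\top H\gamma(H)$. Since $\|\gamma(G)\|\le1$,
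$$\lambda_{\min}(H)\|y\|^2\le y^\top Hy\le y^\top(H-G_+)\gamma(G)\le\|y\|\,\|H-G_+\|_F.$$
In an eigenbasis of $G$, passing to $G_+$ only raises negative diagonal entries to zero, while $H$ has a positive diagonal. Thus $\|H-G_+\|_F\le\|H-G\|_F$. ∎

**Lemma 4.** *Let $\lambda>0$. There is a constant $c_*>0$, depending only on $L,\tau_0,\alpha_0$, with the following property. For every data set with $\Gamma\in\mathcal B$, every $M$ and every $r\in(0,1]$,*
$$P\Big(\min_{m\in\mathbb M}\|\widehat\gamma^{[m]}-\gamma^*\|>\frac{Lr\eta}\lambda\ \Big|\ \mathrm{data}\Big)\le\exp(-c_*Mr^d).$$

*Proof.* The matrix $\widehat V$ is positive semidefinite, and $\|\widehat V\|_\infty\le\eta^2/\tau_0$ by the definition of $d_0$. So the eigenvalues and the diagonal entries of $\widehat V+\eta^2I$ lie in $[\eta^2,K\eta^2]$, where $K=1+d/\tau_0$. Every point of $\mathcal B\subset\mathbb R^d$ is within $1.1\bar z\sqrt{dK}\,\eta$ of $\widehat\Gamma$. The sampling density on $\mathcal B$ is therefore at least
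$$(2\pi K\eta^2)^{-d/2}\exp(-dK\bar z^2)=:c_*\eta^{-d}.$$

Each half-width of $\mathcal B$ is at least $\eta$, because $\bar z>1$. Hence $\mathcal B$ contains an axis-parallel cube of side $r\eta$ with a vertex at $\Gamma$. Each draw falls in this cube with probability at least $c_*r^d$. Such a draw is retained and lies within $Lr\eta$ of $\Gamma$ in Frobenius norm. By Lemma 3, its weight is within $Lr\eta/\lambda$ of $\gamma^*$. All $M$ draws miss the cube with probability at most $\exp(-c_*Mr^d)$. ∎

*Proof of Theorem 1.* Since $V$ is positive semidefinite, $C^*\le\mathrm{Vol}_d\,d_0^{-d/2}$. The nonrandom choice
$$r=\frac{\sqrt2}L\left[\frac{4\log n}{\mathrm{Vol}_d\,M}\right]^{1/d}$$
therefore satisfies $Lr\eta\le\sqrt2\,\mathrm{err}_n(M)/\sqrt n$. For large $M$ we have $r\le1$. Moreover, $c_*Mr^d=c\log n$ for a constant $c>0$. By Lemma 4, the probability in the theorem is then at least $(1-n^{-c})P(\Gamma\in\mathcal B)$. Apply (6). ∎

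## C Proof of Theorem 2

### C.1 Coverage Property: Proof of (7)

Fix $n,p$ and a data set in the event
$$\mathcal E=\{\Gamma\in\mathcal B\}\cap\{w^\top\beta^*\in\mathrm{Int}(\gamma^*)\}.$$
The relation $w^\top\beta^*\in\mathrm{Int}(\gamma)$ is a strict inequality between continuous functions of $\gamma$. It therefore holds whenever $\|\gamma-\gamma^*\|\le Lr\eta/\lambda$, for some $r\in(0,1]$ that depends on the data but not on $M$.

By Lemma 4, the conditional probability that CI misses $w^\top\beta^*$ is at most $\exp(-c_*Mr^d)$, which tends to zero as $M\to\infty$. Bounded convergence gives
$$\liminf_{M\to\infty}P(w^\top\beta^*\in\mathrm{CI})\ge P(\mathcal E).$$
By (6), $\liminf P(\mathcal E)\ge1-\alpha-\alpha_0$. ∎

### C.2 Precision Property: Proof of (8)

We first bound $\omega_k$. The unit sphere of $\mathbb R^p$ has a $1/2$-net with at most $5^p$ points, and $\|\omega_k\|\le2\max_z|z^\top\omega_k|$ over this net. Condition on the source data, with $\|\widetilde b^{(k)}\|\le C$. Bernstein's inequality with $x=2p$ and a union bound give, w.h.p.,
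$$\|\omega_k\|\le C\big(1+\sqrt{p/N}+p/N\big)\le C.$$

Lemma 1(b) now gives $\|a_{lk}\|^2\le C/n$ w.h.p. Section A.3 gives $\widehat\nu\le C$ w.h.p., and $N\gtrsim n$. So the diagonal entries of $\widehat V$ are at most $C/n$. By positive semidefiniteness, $\|\widehat V\|_\infty\le C/n$. Together with Lemma 1(b) for $a_l$, this shows that w.h.p.

$$\eta\le\max_{k\le l}\widehat\rho_{lk}\le\frac C{\sqrt n},\qquad\frac{c\|w\|}{\sqrt n}\le\widehat{\mathrm{se}}(\gamma)\le\frac{C\|w\|}{\sqrt n}\quad\text{for all }\gamma\in\Delta^L. \tag{12}$$

Proposition 2 holds for every $t$, and (a) applies at each vertex of $\Delta^L$. With (12), it yields $\|\widehat\theta-\theta\|=O_P(\|w\|/\sqrt n)$ and $\|\widehat\Gamma-\Gamma\|_F=O_P(n^{-1/2})=o_P(\lambda)$. Hence, w.h.p., $\|\widehat\theta\|\le C\|w\|$ and $\lambda_{\min}(\widehat\Gamma)\ge\lambda/2$.

On these events, apply Lemma 3 with $H=\widehat\Gamma$. For every $G\in\mathcal B$ and every $x\in\mathrm{Int}(\gamma(G))$,
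$$|x-\gamma(\widehat\Gamma)^\top\widehat\theta|\le z_{\alpha/2}\,\widehat{\mathrm{se}}(\gamma(G))+\frac{2\|G-\widehat\Gamma\|_F}\lambda\,\|\widehat\theta\|\le C\Big(1+\frac{\bar z}\lambda\Big)\frac{\|w\|}{\sqrt n}.$$
The events do not involve the draws, so (8) holds uniformly in $M$. ∎

## D Proof of Lemma 1

Write $\Sigma=\Sigma^{(l)}$ and $b=b^{(l)}$, and let $\epsilon$ be the error vector on $S$. Note that $|S|\asymp n$.

**Part (a).** Put $D_j=\widehat\Sigma_{jj}^{1/2}$. Bernstein's inequality with $x=3\log p$ and a union bound give $\|\widehat\Sigma-\Sigma\|_\infty\le C\sqrt{\log p/n}$ w.h.p. In particular, $D_j^2/\Sigma_{jj}\to1$ uniformly in $j$, and $c\le D_j\le C$.

Next apply Bernstein's inequality to $X_{ij}\epsilon_i$, with $v=\sigma_l^2\Sigma_{jj}$ and $x=(1+c_0/4)\log p$. There is a constant $q<1$ such that, w.h.p., for all $j$,
$$\frac{|(X^\top\epsilon)_j|}{|S|}\le\sigma_l\sqrt{\frac{(2+c_0/2)\Sigma_{jj}\log p}{|S|}}+\frac{C\log p}{|S|}\le q\zeta D_j.$$

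Comparing the objective (2) at $b+h$ and at $b$ gives
$$\tfrac12h^\top\widehat\Sigma h\le(1+q)\zeta\sum_{j:\,b_j\ne0}D_j|h_j|-(1-q)\zeta\sum_{j:\,b_j=0}D_j|h_j|.$$
The left side is nonnegative, so $\|h\|_1\le C\sum_{j:\,b_j\ne0}|h_j|\le C\sqrt s\,\|h\|$. Using $|h^\top(\widehat\Sigma-\Sigma)h|\le\|\widehat\Sigma-\Sigma\|_\infty\|h\|_1^2$, we obtain
$$\big(c-Cs\sqrt{\log p/n}\big)\|h\|^2\le h^\top\widehat\Sigma h\le C\zeta\sqrt s\,\|h\|.$$
By (A2), $s\sqrt{\log p/n}\to0$. Both bounds on $h$ follow, as does $h^\top\widehat\Sigma h\le Cs\log p/n$.

On the whole sample, $\big|\widehat\sigma_l-\|\epsilon\|/\sqrt{n_l}\big|\le(h^\top\widehat\Sigma h)^{1/2}=o_P(1)$. Chebyshev's inequality gives $\|\epsilon\|^2/n_l=\sigma_l^2+o_P(1)$, so $\widehat\sigma_l/\sigma_l\to1$ in probability.

**Part (b).** Condition on $\omega$. If $\omega=0$, then $a=0$ and the claims hold. Otherwise we may take $\|\omega\|=1$, by homogeneity. The probability bounds below are uniform in $\omega$.

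Put $u_0=\Sigma^{-1}\omega$, so that $\|u_0\|\le C$. For a unit vector $z$, the quantity $z^\top(\widehat\Sigma u_0-\omega)$ is the centered average of the products $(z^\top X_i)(X_i^\top u_0)$. Apply Bernstein's inequality with $x=2\log p$ to $z=\omega$ and to the $p$ coordinate vectors. For large $c_1$, this shows that $u_0$ satisfies the first two constraints in (3) w.h.p. The third fails with probability at most $2n_l\exp(-c\,c_2^2\log n_l)$, which tends to zero for large $c_2$. Chebyshev's inequality also gives $\|Xu_0\|+\|X\omega\|\le C\sqrt n$ w.h.p.

On these events $u_0$ is feasible, so optimality of $\widehat u$ gives $\|a\|\le\|Xu_0\|/|S|\le C/\sqrt n$. The second constraint gives
$$1-\mu\le\omega^\top X^\top a\le\|X\omega\|\,\|a\|\le C\sqrt n\,\|a\|.$$
Since $\mu\to0$, it follows that $\|a\|\ge c/\sqrt n$. The first and third constraints then give
$$\|X^\top a-\omega\|_\infty\le\mu\le C\sqrt{\log p}\,\|a\|,\qquad\|a\|_\infty\le\frac{c_2\sqrt{\log n_l}}{|S|}\le C\sqrt{\frac{\log n}n}\,\|a\|.$$
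This completes the proof. ∎
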